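# The Sample Complexity of Locally Optimal CVaR-Constrained Policies in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who fears rare large losses may minimize the expected cost of an MDP subject to a bound on its conditional value-at-risk (CVaR). For this problem, Chow and Ghavamzadeh gave an asymptotic convergence theorem with no rate, an unspecified neighborhood of optimality, and a hypothesis on the limiting Lagrange multiplier. We determine how many trajectories local optimality costs. Consider a smooth policy class with $d$ parameters, normalized to unit smoothness, and a feasible initial policy. The task is to find a feasible policy that is $\delta$-optimal among the $\delta$-strictly feasible policies within distance $r$ of it. For $\sqrt\delta\lesssim r\le1$ and $d$ at least logarithmic, the minimax sample complexity is
$$\widetilde\Theta\left(\frac{r+d\,r^5}{(1-\alpha)\,\delta^3}\right),$$
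where $\alpha$ is the CVaR level. Our algorithm needs no constraint qualification, allows atoms in the loss, and with high probability executes only feasible policies. The lower bound holds for every learner. It also shows that a CVaR constraint is polynomially harder than an expectation constraint.

## 1 Introduction

The expected cost of a policy says little about its worst outcomes. A common remedy is to keep it as the objective and to constrain the CVaR of the cumulative cost, that is, the mean of its worst $1-\alpha$ fraction [1]. In large MDPs the search is confined to a parameterized policy class. The problem is then nonconvex, and the natural goal is a locally optimal policy.

Chow and Ghavamzadeh [2] proposed a three time-scale policy gradient method for this goal. Their main theorem states that it converges almost surely to a local saddle point of the Lagrangian, in a ball of some radius, provided the multiplier's limit is below its cap. They list finite-time bounds as future work. The related results in [3, 4] are also asymptotic.

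Later guarantees are mainly of two kinds. Global guarantees need structure, such as a tabular model [5, 6, 7]. For general policy classes, finite-time results concern approximate stationarity. They cover expected cost [8], smooth risk measures to first and second order [9, 10], risk constraints on the occupancy measure under a constraint qualification [11], and chance constraints [12]. An approximately stationary policy, however, may have much better policies close to it. To our knowledge, the cost of the conclusion sought in [2], optimality throughout a ball, was not known.

In this paper we determine that cost up to logarithmic factors.

- We give an algorithm that finds a feasible policy, optimal to accuracy $\delta$ in a ball of prescribed radius $r$, from $\widetilde O((r+dr^5)/((1-\alpha)\delta^3))$ trajectories (Theorem 1). The bound does not depend on the numbers of states and actions.
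- Letting $\delta\to0$ yields exact local optima almost surely, for all but countably many constraint levels, with no hypothesis on multipliers (Corollary 2).
- Both terms are necessary, even for learners that may execute arbitrary policies (Theorem 3). The first is smaller for an expectation constraint (Proposition 4).

In comparison with [2], we change the algorithm, and we count trajectories rather than computation. Unless $r\lesssim\sqrt\delta$, our search step takes time exponential in $d$. Some such cost is to be expected, since even checking local optimality is hard for nonconvex quadratic programs [13].

Several ingredients come from earlier work: local policy search by importance sampling [14], variance reduction by estimating differences [15], dyadic summation [16], and the median of means [17]. The closest analysis is that of Zhang and Xiao [18] for composite optimization. They estimate values more accurately than gradients, use a first-order correction, and obtain for stationarity the exponent $5/2$ that our bound has at $r\asymp\sqrt\delta$. Our lower bound builds on hidden paths in local search [19] and noisy chains in stochastic optimization [20].

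## 2 Preliminaries

We consider an MDP with finite state and action spaces and a fixed initial state. An episode has at most $T$ steps, and its loss $D=\sum_k\gamma^kC(x_k,a_k)$ is normalized to lie in $[0,1]$. Remark 1 treats the infinite horizon. The learner does not know the transitions or costs, and it observes trajectories.

Policies $\mu(a|h;\theta)>0$ are indexed by $\theta$ in a compact convex set $\Theta\subset\mathbb R^d$. Here $h$ is the history, so Markov policies and the augmented-state policies of [2] are both included. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for the trajectory law and its expectation. We make one regularity assumption.

**(A1)** *Each $\mu(a|h;\cdot)$ is differentiable near $\Theta$. On $\Theta$, the score $\nabla\log\mu(a|h;\theta)$ has norm at most $G$ and is $G^2$-Lipschitz.*

For positive Markov policies, this follows for some $G$ from assumption (A1) of [2].

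Put $\tau=1-\alpha$ and $V(\theta)=\mathbb E_\theta D$. By [1], the CVaR of the loss is
$$R(\theta)=\min_\nu H(\theta,\nu),\qquad H(\theta,\nu)=\nu+\tau^{-1}\mathbb E_\theta(D-\nu)^+ .$$
The minimum is attained at the value-at-risk $\nu_\theta\in[0,1]$, which satisfies $\mathbb P_\theta(D>\nu_\theta)\le\tau$. Equivalently,
$$R(\theta)=\int_0^1\min\{1,\mathbb P_\theta(D>t)/\tau\}\,dt. \tag{1}$$

The natural unit of distance in $\Theta$ is $1/\sigma$, where
$$\sigma=G\sqrt{T\log(e/\tau)} .$$
The bounds quoted above use this unit. Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Local CVaR Optimization in MDPs

For a tolerance $\beta$, the problem is
$$\min_{\theta\in\Theta}V(\theta)\quad\text{subject to}\quad R(\theta)\le\beta. \tag{2}$$

**Definition.** A policy $\theta\in\Theta$ *improves on* $\hat\theta$ if
$$\|\theta-\hat\theta\|\le r,\qquad R(\theta)\le\beta-\delta,\qquad V(\theta)\le V(\hat\theta)-\delta .$$
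A policy is *$(r,\delta)$-locally optimal* if it is feasible for (2) and no policy improves on it.

In [2], local optimality is obtained through a local saddle point of $L(\theta,\nu,\lambda)=V(\theta)+\lambda(H(\theta,\nu)-\beta)$. We aim at local optimality directly, because such a saddle point need not exist. Appendix B.3 gives a strictly feasible one-parameter example.

## 4 A Trajectory-based Local Search Algorithm

Rescale $\theta$ so that $\sigma=1$. To search the ball around a policy $z$, we need each function $U\in\{V\}\cup\{H(\cdot,\nu)\}_\nu$ on that ball to accuracy of order $\delta$. Write
$$U(z')=U(z)+\langle\nabla U(z),z'-z\rangle+E_U(z,z'). \tag{3}$$

The algorithm works in epochs of about $1/r$ moves and treats the three terms differently. The value is tracked through its increments. The gradient is estimated afresh at each move. Only the remainder $E_U$ needs a dimension-dependent union bound, but it has size $O(r^2)$ and one batch serves a whole epoch. An epoch therefore costs $\widetilde O((1+dr^4)/(\tau\delta^2))$ trajectories, and there are $O(r/\delta)$ epochs.

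Let $K\ge K_1\ge1$ be the absolute constants of Appendix A.1, which also defines the estimators. Set
$$\eta=\delta/16,\qquad J=\lfloor1/r\rfloor,\qquad b=2+\log_2J .$$
Let $\mathcal Z$ be a maximal $(\eta/K)$-separated subset of $\Theta$ containing the initial policy $\theta_0$.

> **Algorithm 1.** Start at $\theta_0$ and repeat the following epoch. Call the current policy $o=z_0$. All trajectories of the epoch are drawn from $o$, with a fresh batch for each estimation step.
>
> 1. **Thresholds.** Let $\mathcal N$ consist of those $\nu\in(\eta\mathbb Z\cap[0,1])\cup\{1\}$ for which the empirical frequency of $\{D>\nu\}$ is at most $4K_1\tau$. Below, $U$ ranges over $V$ and $H(\cdot,\nu)$, $\nu\in\mathcal N$.
> 2. **Remainders.** Estimate $E_U(z,z')$ to accuracy $\eta$ for all $z,z'\in\mathcal Z$ within distance $2$ of $o$ with $\|z'-z\|\le2r$. If $2Kr^2\le\eta$, use the estimate $0$.
> 3. For $i=0,\dots,J-1$:
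>    - **Values.** If $i=0$, estimate $U(z_0)$ to accuracy $\eta/b$. Otherwise let $i'$ be $i$ with its lowest binary one cleared, estimate $U(z_i)-U(z_{i'})$ to accuracy $\eta/b$, and add $\hat U(z_{i'})$. Call the result $\hat U(z_i)$.
>    - **Gradients.** Estimate $\nabla U(z_i)$ to accuracy $\eta/(2r)$.
>    - **Search.** For $z\in\mathcal Z$ with $\|z-z_i\|\le2r$, insert the estimates into (3) to obtain $\tilde U(z)$. Put $\tilde R(z)=\min_{\nu\in\mathcal N}\tilde H(z,\nu)$. Let $z_{i+1}$ be any such $z$ with
>    $$\tilde R(z)\le\beta-\delta/2,\qquad\tilde V(z)\le\hat V(z_i)-\delta/2 .$$
>    If there is none, **return** $z_i$.
>
> The next epoch starts at $z_J$. Abort if the total number of moves exceeds $4/\delta$.

**Theorem 1.** *Assume (A1) and $R(\theta_0)\le\beta$. Let $\delta,p\in(0,1/2]$ and $\delta\le\sigma r\le1$. Algorithm 1 uses at most*
$$C\,\frac{\sigma r\log^2(1/\delta)+d\,(\sigma r)^5}{(1-\alpha)\,\delta^3}\,\log\frac1{\delta p}$$
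*trajectories. With probability at least $1-p$, it returns an $(r,\delta)$-locally optimal policy and executes only feasible policies.*

**Corollary 2.** *Fix $r\le1/\sigma$. For $k\ge1$, let $\hat\theta_k$ be the output of a run from $\theta_0$ with $\delta=2^{-k}\sigma r$ and $p=2^{-k}$. Almost surely, every limit point $\theta^*$ of $(\hat\theta_k)$ is feasible and satisfies*
$$V(\theta^*)\le V(\theta)\quad\text{whenever }\|\theta-\theta^*\|<r\text{ and }R(\theta)<\beta .$$
*For all $\beta$ outside a countable set, the same holds with $R(\theta)\le\beta$.*

The proofs are in Appendix A.2, where Remark 2 also treats an infeasible start. When $2Kr^2\le\eta$, the term containing $d$ disappears and the net is unnecessary. The search is then one convex feasibility problem for each $\nu$.

## 5 Lower Bounds

The learner in this section knows the policy class and the family of possible MDPs. It has unlimited computation and may execute any policy, feasible or not, inside or outside the class.

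**Theorem 3.** *Let $\alpha\ge1/2$, $\delta\in(0,1/2]$ and $\mathcal L=\log(d/(\tau\delta))$. Suppose that*
$$d\ge C\mathcal L,\qquad C\max\{\sqrt\delta,\ \delta\mathcal L^2\}\le r\le1 .$$
*There are a policy class satisfying (A1) with $G=1$, a tolerance $\beta$, and a finite family of MDPs with $T=2$ and a common feasible policy $\theta_0$, for which the following holds. Any learner that uses at most*
$$c\,\frac{r+d\,r^5}{(1-\alpha)\,\delta^3\mathcal L^2}$$
*trajectories fails, on some member of the family, to return an $(r,\delta)$-locally optimal policy with probability at least $3/4$.*

Here $\sigma=\sqrt{2\log(e/\tau)}$. Hence Theorem 1 is optimal in this range, up to logarithms, as a function of $d$, $\sigma r$, $\delta$ and $\alpha$. For $\sigma r\asymp1$ the complexity is $\widetilde\Theta(d/((1-\alpha)\delta^3))$.

The proof (Appendix B) places the feasible set along a hidden path with about $r/\delta$ forks. Only the end of the path is locally optimal. In one family, the feasible branch at a fork depends on which of two atoms is the value-at-risk, and deciding this takes about $1/(\tau\delta^2)$ trajectories. In a second family, each stretch of the path occupies one of $2^{\Omega(d)}$ nearby positions, and detecting it takes about $dr^4/(\tau\delta^2)$ trajectories.

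The first mechanism has no analogue for expectations.

**Proposition 4.** *Replace $R(\theta)$ in (2) by $\mathbb E_\theta D'$, for a second loss $D'\in[0,1]$. Normalize $G\sqrt T=1$, let $\delta\le r\le1$, and let $\theta_0$ be feasible. Then $\widetilde O(\delta^{-2}+(r^3+dr^5)\delta^{-3})$ trajectories suffice to find an $(r,\delta)$-locally optimal policy with high probability.*

For example, take $r=C\sqrt\delta$ and $d\asymp\log(1/\delta)$. An expectation constraint then costs $\widetilde O(\delta^{-2})$ trajectories, while a CVaR constraint costs $\widetilde\Theta(\delta^{-5/2})$ already at $\alpha=1/2$.

## 6 Conclusions and Future Work

We determined the sample complexity of local optimality under a CVaR constraint, up to logarithms. This gives a finite-sample counterpart of the policy gradient theorem of [2] without its multiplier hypothesis. Three questions remain. **1)** Our hard instances have constraint slack of order $\delta$, and a quantitative constraint qualification may allow a better rate. **2)** Our matching bounds do not cover radii below $\sqrt\delta$ or above $1$, in units of $1/\sigma$. **3)** We have not treated incremental actor-critic methods.

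## Appendix A. Technical Details of the Local Search Algorithm

### A.1 Computing the Estimates

We use units in which $\sigma=1$. Fix $o\in\Theta$ and let $B=\{\theta\in\Theta:\|\theta-o\|\le2\}$. Define
$$W_\theta=\frac{d\mathbb P_\theta}{d\mathbb P_o}=\prod_k\frac{\mu(a_k|h_k;\theta)}{\mu(a_k|h_k;o)},\qquad S_\theta=\sum_k\nabla\log\mu(a_k|h_k;\theta).$$
Both can be computed from a trajectory.

Under $\mathbb P_o$, the summands of $S_o$ are martingale differences of norm at most $G$. Pinelis's inequality [21, Theorem 3.5] states that a Euclidean martingale with $T$ such increments has norm at least $t$ with probability at most $2\exp(-t^2/(2TG^2))$. Hence
$$\mathbb P_o(\|S_o\|\ge t)\le2\exp\big(-\tfrac12t^2\log(e/\tau)\big). \tag{4}$$

Put $Z=\|S_o\|+2$ and $Y=e^{3Z}$. The map $\theta\mapsto S_\theta$ is Lipschitz with constant $TG^2\le1$. So on $B$ we have $\|S_\theta\|\le Z$ and $W_\theta\le e^{2Z}$. Since $\nabla W_\theta=W_\theta S_\theta$ and $1+Z^2\le e^Z$, it follows that on $B$
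$$W_\theta\le Y,\qquad\|\nabla W_\theta\|\le Y,\qquad\|\nabla W_\theta-\nabla W_{\theta'}\|\le Y\|\theta-\theta'\|. \tag{5}$$

By (4), $\mathbb E_oY^4\le C$ and $\mathbb P_o(\|S_o\|>2)\le\tau^2$. Splitting on this event and using Cauchy–Schwarz gives, for every event $F$,
$$\mathbb E_o[Y^2\mathbf 1_F]\le e^{24}\,\mathbb P_o(F)+(\mathbb E_oY^4)^{1/2}\tau\le K_1(\mathbb P_o(F)+\tau), \tag{6}$$
with $K_1$ absolute. Call $\nu\in[0,1]$ *admissible* if $\mathbb P_o(D>\nu)\le8K_1\tau$, and put $K=K_1(8K_1+1)$.

**Lemma 5.**

*(i) For every $\theta\in B$, $\mathbb P_o(D>\nu_\theta)\le2K_1\tau$.*

*(ii) Let $U$ be $V$, or $H(\cdot,\nu)$ with $\nu$ admissible. Then $U$, $\nabla U$ and $R$ are $K$-Lipschitz on $B$.*

*(iii) For such $U$ and $z,z'\in B$ at distance $t$, one trajectory from $o$ gives unbiased estimates with the following second moments.*

| Quantity | Second moment at most |
|---|---|
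| $U(z)$ minus a known constant; $\nabla U(z)$ | $K/\tau$ |
| $U(z')-U(z)$; $\nabla U(z')-\nabla U(z)$ | $Kt^2/\tau$ |
| $E_U(z,z')$ | $Kt^4/\tau$ |

*Proof.* For (i), apply (5) and (6) with the roles of $o$ and $\theta$ exchanged. This gives $\mathbb P_o(F)\le K_1(\mathbb P_\theta(F)+\tau)$. Take $F=\{D>\nu_\theta\}$.

Next, $U(\theta)$ is a known constant plus $\mathbb E_o[W_\theta\phi]$. Here $\phi=D\le1$, or $\phi=(D-\nu)^+/\tau\le\mathbf 1\{D>\nu\}/\tau$. By (6) and $Y\ge1$,
$$\mathbb E_o[Y\phi]\le K,\qquad\mathbb E_o[Y^2\phi^2]\le K/\tau .$$
With (5), the first bound proves (ii) for $U$ and $\nabla U$. By (i), on $B$ the function $R$ is the minimum of $H(\cdot,\nu)$ over admissible $\nu$, so it is $K$-Lipschitz too.

For (iii), multiply $\phi$ by the corresponding value, gradient, difference or Taylor remainder of $W$. Then use (5) and the second bound. ∎

We aggregate samples by the median of means [17]. Suppose the second moment is at most $v$, and we want accuracy $a$ with failure probability $p'$. Form $\lceil8\log(1/p')\rceil$ group means, each from $\lceil36v/a^2\rceil$ samples.

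By Chebyshev's and Hoeffding's inequalities, with probability at least $1-p'$ more than half of the group means are within $a/3$ of the true mean. On that event, some group mean is within $2a/3$ of more than half of the group means, and any such group mean has error at most $a$. The cost is
$$O\big((1+v/a^2)\log(1/p')\big). \tag{7}$$
One batch can serve all quantities specified before it is drawn.

### A.2 Proofs of Theorem 1 and Corollary 2

**Step 1 (Accuracy of the estimates).** Let $\iota=\log(1/(\delta p))$. There are $O(1/\delta)$ moves and $O(1/\delta)$ grid thresholds. Since $J\ge1/(2r)$ and $r\ge\delta$, there are $O(r/\delta)$ epochs.

For the thresholds, use $O(\iota/\tau)$ trajectories per epoch. By the multiplicative Chernoff bound, with probability at least $1-p/3$ the following holds in every epoch. The set $\mathcal N$ contains only admissible thresholds, and it contains every grid point with $\mathbb P_o(D>\nu)\le2K_1\tau$.

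Give each value, increment and gradient estimate failure probability $cp\delta^2$. By a volume bound, $|\mathcal Z\cap B|\le(C/\delta)^d$, so give each remainder estimate failure probability $cp\delta^2(\delta/C)^{2d}$. When $2Kr^2\le\eta$, the zero estimate is accurate, because $|E_U|\le K(2r)^2/2$.

All points used in an epoch lie within $2rJ\le2$ of $o$, and every target is fixed before its batch is drawn. A union bound therefore shows that all estimates are accurate with probability at least $1-p$. Steps 2 and 3 take place on this event.

**Step 2 (The local model).** The estimate $\hat U(z_i)$ is a sum of at most $b$ terms, so its error is at most $\eta$. Each of the other two terms in (3) adds at most $\eta$. Thus $|\tilde U(z)-U(z)|\le3\eta$.

By Lemma 5(i), the smallest grid point $\nu\ge\nu_z$ belongs to $\mathcal N$. It satisfies $H(z,\nu)\le R(z)+\eta$. Hence $|\tilde R(z)-R(z)|\le4\eta$.

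**Step 3 (Feasibility and local optimality).** Every accepted move satisfies
$$R(z_{i+1})\le\beta-\delta/4,\qquad V(z_{i+1})\le V(z_i)-\delta/4 .$$
So all iterates are feasible. Since $V\in[0,1]$, the algorithm returns without aborting.

Suppose $\theta$ improves on the returned policy $z_i$. Choose $z\in\mathcal Z$ within $\eta/K$ of $\theta$. Then $\|z-z_i\|\le2r$, and Lemma 5(ii) and Step 2 give
$$\tilde R(z)\le\beta-\delta+5\eta,\qquad\tilde V(z)\le\hat V(z_i)-\delta+5\eta .$$
Since $5\eta<\delta/2$, the point $z$ would have been accepted, a contradiction.

**Step 4 (Number of trajectories).** We apply (7) and Lemma 5(iii) within one epoch. The condition $r\ge\delta$ absorbs the additive $1$ in (7) for values and gradients.

- *Values.* At most $J/2^j$ indices $i$ have $i-i'=2^j$, and for them $\|z_i-z_{i'}\|\le2^{j+1}r$. Since $\sum_{2^j\le J}(J/2^j)4^jr^2\le2J^2r^2\le2$, the cost, including $i=0$, is $O(b^2\iota/(\tau\delta^2))$.
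- *Gradients.* The cost is $O(Jr^2\iota/(\tau\delta^2))\le O(\iota/(\tau\delta^2))$.
- *Remainders.* A batch is drawn only if $2Kr^2>\eta$. Its cost is then $O(dr^4\iota/(\tau\delta^2))$.

Multiplying by $O(r/\delta)$ epochs proves Theorem 1. ∎

**Step 5 (Limit points).** By the Borel–Cantelli lemma, almost surely all but finitely many runs in Corollary 2 succeed. Let $\theta^*$ be the limit of a subsequence. It is feasible because $R$ is continuous.

Suppose $\|\theta-\theta^*\|<r$, $R(\theta)<\beta$ and $V(\theta)<V(\theta^*)$. Then $\theta$ improves on $\hat\theta_k$ for all large $k$ in the subsequence, which is impossible.

By continuity, the conclusion extends to each feasible $\theta$ in the open ball that is a limit of strictly feasible points. Any other feasible $\theta$ is a local minimizer of $R$ with value $\beta$. Every local minimum value of $R$ is the infimum of $R$ over a member of a fixed countable base of $\Theta$. So there are only countably many such $\beta$. This proves Corollary 2. ∎

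**Remark 1 (Infinite horizon).** If one-step costs lie in $[0,1-\gamma]$, truncate at $T=\lceil\log(16/\delta)/(1-\gamma)\rceil$. This changes $D$, $V$ and $R$ by at most $\eta$. In Step 3, accepted moves remain feasible and $5\eta$ becomes at most $7\eta<\delta/2$. Theorem 1 thus holds for the untruncated problem, with this $T$ in $\sigma$.

In Corollary 2, $\sigma r$ may then exceed $1$ as $\delta\to0$. Lemma 5 holds on a ball of any radius, with the same proof and constants depending on that radius. Taking $J=1$ and larger batches preserves correctness, and hence the corollary.

**Remark 2 (Infeasible start).** Use the same local models in a preliminary phase. While $\tilde R(z_i)>\beta-\delta/2$, move to a point with $\tilde R(z)\le\tilde R(z_i)-9\eta$, and stop if there is none. Each move lowers $R$ by at least $\eta$, so the sample bound keeps its order. The phase ends either at a feasible policy or at one whose CVaR cannot be lowered by $2\delta$ within distance $r$.

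### A.3 Proof of Proposition 4

The bounds of Lemma 5 apply with $\tau=1$ to $U\in\{V,R\}$. In Algorithm 1, omit the thresholds and values. Track the gradients instead, by the dyadic scheme used for the values, with accuracy $\eta/(2rb)$ per term. As in Step 4, an epoch costs $\widetilde O(J+(r^2+dr^4)/\delta^2)$. Every increment $U(z)-U(z_i)$ is now known to within $2\eta$.

Among candidates whose estimated increment of $V$ is at most $-\delta/2$, move to one with the least estimated increment of $R$. Stop when there is no candidate. This produces a path $z_0,\dots,z_N$, numbered across epochs, with $N=O(1/\delta)$.

Call $i$ *good* if $i=0$, or if a fresh estimate of $R(z_i)$ with accuracy $\eta$ is at most $\beta-\delta/2$. Declare $N+1$ not good. Bisection finds a good $i$ such that $i+1$ is not good, at cost $\widetilde O(\delta^{-2})$. The policy $z_i$ is feasible.

If some $\theta$ improved on $z_i$, its nearest net point would be a candidate. Then $i<N$ and $R(z_{i+1})\le\beta-\delta+5\eta$. This would make $i+1$ good, a contradiction. ∎

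## Appendix B. Technical Details of the Lower Bound

### B.1 A Loss with Four Atoms

Let $\tau\le1/2$. Given $\phi_0,\phi_+,\phi_-\in[-1,1]$, define $D\in\{0,\frac13,\frac23,1\}$ by
$$\mathbb P(D\ge\tfrac13)=\tfrac34+\tfrac{\phi_0-\tau\phi_-}{16},\qquad\mathbb P(D\ge\tfrac23)=\tau\Big(1+\tfrac{\phi_--\phi_+}{16}\Big),\qquad\mathbb P(D=1)=\tau\Big(\tfrac12+\tfrac{\phi_+}{16}\Big).$$
The $\phi$'s will be functions of the last state and action, where the whole loss is incurred.

**Lemma 6.** *Let $h(\theta)=\min\{\mathbb E_\theta\phi_+,\mathbb E_\theta\phi_-\}$. Then*
$$V(\theta)=\tfrac14+\tfrac\tau2+\tfrac1{48}\mathbb E_\theta\phi_0,\qquad R(\theta)=\tfrac56+\tfrac1{48}h(\theta).$$
*If $\phi_+$ and $\phi_-$ each change by at most $\Delta$, the $\chi^2$-divergence between the two conditional laws of $D$ is at most $\tau\Delta^2$.*

*Proof.* The mean is one third of the sum of the three tail probabilities, and the formula for $R$ follows from (1). Each atom has mass at least $\tau/6$, and its mass changes by at most $3\tau\Delta/16$. So the divergence is at most $4(3\tau\Delta/16)^2\cdot6/\tau\le\tau\Delta^2$. ∎

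### B.2 Proof of Theorem 3

We construct classes that satisfy (A1) with an absolute constant $G_0\ge1$. Using radius $r/G_0$ in the construction and then rescaling $\theta$ gives $G=1$. Set
$$m=\Big\lceil\log_2\frac{150\,d}{\tau\delta^5}\Big\rceil,\qquad\ell=100m,\qquad\rho=\frac1{\lceil5/r\rceil},\qquad n=\Big\lfloor\frac{\rho}{128\,\delta\ell}\Big\rfloor,$$
$$A=480\delta,\qquad\beta=\tfrac56-\delta,\qquad d'=d-m-1,\qquad I=\Big\lfloor\frac{n-1}{2m}\Big\rfloor .$$
The hypotheses give $\rho^2\ge2A$, $d'\ge d/2$, $n\le1/\delta\le e^{d/5}$, and $I\ge\max\{2,cr/(\delta m^2)\}$. The parameter is
$$\theta=(u,x,q)\in\Theta=[0,n\ell]\times[-\ell,\ell]^m\times\{q\in\mathbb R^{d'}:\|q\|\le1\}.$$

We build two families. In Family I, let $\mathcal Q=\{0\}$. In Family II, let $\mathcal Q$ be a maximal $\rho$-separated subset of the ball of radius $2\rho$ in $\mathbb R^{d'}$, so that $|\mathcal Q|\ge2^{d'}\ge e^{d/3}$.

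**Step 1 (The hidden path).** For a sign sequence $s=(s_t)_{t\in\mathbb Z}$, define
$$a_t(u)=\big(\min\{\ell/4,\ u-2t\ell,\ (2t+2m-1)\ell-u\}\big)^+,\qquad x^s(u)=\sum_ts_t\,a_t(u)\,\mathbf e_{t\bmod m}.$$
Think of $u/\ell$ as time. Bit $t$ is born at time $2t$, rises to *full height* $\ell/4$, and dies at time $2t+2m-1$. Bits that share a coordinate have disjoint lifetimes. At most one height varies at any time, so $x^s$ is $1$-Lipschitz.

For each *cell* $k\in\{0,\dots,n\}$, exactly $m$ bits satisfy $2t\le k\le2t+2m-1$, one in each coordinate. They form the *label* $w_k\in\{\pm1\}^m$. Exactly one of them, the *pivot*, is born or dies at time $k$; call its value $\pi_k$. The others are at full height whenever $|u/\ell-k|\le1/2$. Let $k(u)$ be the integer nearest to $u/\ell$, with ties broken downward.

A *site* is any point $(u,x^{s'}(u),q)$ with $u\in\rho\mathbb Z\cap[0,n\ell]$, $s'$ a sign sequence and $q\in\mathcal Q$. Distinct sites are at least $\rho$ apart. Each site $z$ carries a bump
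$$b_z(\theta)=\big((1-16\|\theta-z\|^2/\rho^2)^+\big)^2 .$$
The supports are disjoint. So every function $\rho^2\sum_z\epsilon_zb_z$ with $|\epsilon_z|\le1$ is bounded by $1/25$, and its gradient is bounded and Lipschitz with absolute constants.

The hidden data are independent uniform bits $s_t$ for $t\ge1$, and independent uniform $q_1,\dots,q_n\in\mathcal Q$. We fix $q_0$, and we fix $s_t=1$ for $t\le0$. The *true sites* are the sites $(u,x^s(u),q_{k(u)})$. Consecutive true sites are within $\sqrt{18}\rho$ of each other. The first true site is $\theta_0$, and it does not depend on the hidden data.

**Step 2 (Policies and MDPs).** In both families, the first action has the following independent components:

- the element $\tilde k$ of $\{0,\dots,n\}$ nearest to $(u+\xi)/\ell$, where $\xi$ is standard logistic;
- signs $\tilde w_1,\dots,\tilde w_m$, with $\mathbb P(\tilde w_i=1)=(1+e^{-x_i/\sqrt m})^{-1}$;
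- a sign $y_0$ with mean $-u/(2n\ell)$.

We take $\phi_0=y_0$. The action *hits* cell $k$ if $\tilde k=k$ and $\tilde w=w_k$.

*Family I.* A sign $\epsilon$ is *allowed* at a site unless that site has a coordinate $x_i$ of sign $-\epsilon$ with $0<|x_i|<\ell/4$. Let $g_\epsilon$ be the sum of the bumps of all sites at which $\epsilon$ is allowed. Add to the first action independent signs $y_+,y_-$ with means $\rho^2g_+(\theta)$ and $\rho^2g_-(\theta)$. The second action is a dummy. Put
$$\phi_\epsilon=A\Big(1-y_\epsilon/\rho^2-\mathbf 1\{\text{the action hits a cell }k\text{ with }\pi_k=\epsilon\}\Big).$$

*Family II.* The second state records the first action and a fresh uniform vector $\omega\in\{\pm1\}^{\mathcal Q}$. The second action is a sign $y$ with mean $\rho^2\sum_zb_z(\theta)\,\omega_{q'}$. The sum runs over the sites $z=(u',x',q')$ with $k(u')=\tilde k$ and $\tilde w_ix'_i\ge0$ for all $i$. Put
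$$\phi_+=\phi_-=-(A/\rho^2)\,y\,\omega_{q_{\tilde k}}\,\mathbf 1\{\text{the action hits cell }\tilde k\}.$$

In both families $|\phi_\pm|\le1$, and the policy class does not depend on the hidden data.

We check (A1). Let $f$ be the logistic distribution function. The probability of a value of $\tilde k$ is a constant times $f(u_2-u)f(u-u_1)$, where $u_1,u_2$ are the ends of its interval, possibly infinite. Its score is therefore bounded and Lipschitz. The same holds for $\tilde w$, because of the scaling by $\sqrt m$. Every other sign has a mean in $[-\frac12,\frac12]$ with bounded Lipschitz gradient. All these constants are absolute.

**Step 3 (Only the end of the path is locally optimal).** We claim that
$$h\le-A/5\ \text{ at true sites},\qquad h\ge-A/100\ \text{ outside the bumps of true sites}. \tag{8}$$

Let $\theta$ lie in the bump of a site with first coordinate $u$. Call the action *typical* if $|\xi|<\ell/5$ and $\tilde w$ copies the signs of all full-height coordinates of the site. Since $\ell=100m$, this has probability at least $0.99$.

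For a typical action, $|\tilde k-u/\ell|<3/4$. Hence every bit with $a_t(u)>0$ belongs to the label of cell $\tilde k$. If moreover $|u/\ell-k|<1/4$ for an integer $k$, then $\tilde k=k$.

At a true site, put $k=k(u)$. We have $\tilde k=k$ with probability at least $0.49$. The pivot is matched with probability at least $1/2$, and all other bits with probability at least $0.99$. So cell $k$ is hit with probability at least $1/5$.

*Family I.* Here
$$\mathbb E_\theta\phi_\epsilon=A\big(1-g_\epsilon(\theta)-\mathbb P_\theta(\text{hit a cell with pivot }\epsilon)\big).$$
At a true site, $\epsilon=\pi_{k(u)}$ is allowed, which gives the first part of (8).

For the second part, the expression is nonnegative when $g_\epsilon(\theta)=0$. Otherwise $\theta$ lies in the bump of a false site at which $\epsilon$ is allowed. Some bit of that site has positive height and the wrong sign. There are two cases.

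- If this bit is at full height, no typical action hits any cell.
- If not, it is the pivot of a cell $k$ with $|u/\ell-k|<1/4$, and so $\epsilon=-\pi_k$. A typical action has $\tilde k=k$, so it hits no cell with pivot $\epsilon$.

In both cases $\mathbb E_\theta\phi_\epsilon\ge-A/100$.

*Family II.* We have $\mathbb E[\omega_q\omega_{q'}]=\mathbf 1\{q=q'\}$. Also, a site at time $u/\ell$ agrees in sign with $w_{k(u)}$ exactly when its $x$-part is $x^s(u)$. Hence $h(\theta)=-A\,b_z(\theta)\,\mathbb P_\theta(\text{hit cell }k(u))$ in the bump of a true site $z$, and $h=0$ elsewhere. This proves (8).

By Lemma 6 and (8), true sites satisfy $R\le\beta-\delta$, and every feasible policy lies in the bump of a true site. Suppose that site is not the last. Then the next true site is within $\sqrt{18}\rho+\rho/4\le r$ of the policy. Its expected loss is smaller by at least $(3\rho/4)/(96n\ell)\ge\delta$. So every $(r,\delta)$-locally optimal policy lies in the bump of the last true site.

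**Step 4 (Slow progress along the path).** Consider a learner that uses $M\le d/(\tau\delta^3)$ episodes. A correct output reveals all of $w_n$ except its pivot. Append two episodes that try both completions, so that success implies a hit of cell $n$ within $M+2$ episodes.

Let $P$ be the joint law of the hidden data and the transcript. Let $t_k$ be the first episode that hits a cell of index greater than $k$, or $\infty$ if there is none. Define
$$N=\Big\lfloor\frac1{\tau A^2}\Big\rfloor\ \text{ in Family I},\qquad N=\Big\lfloor\frac{d\rho^4}{8\tau A^2}\Big\rfloor\ \text{ in Family II}.$$
In both cases $N\ge1$. Let $F_k=\{t_{k+2m}\le M+2,\ t_{k+2m}<t_k+N\}$. We show that
$$P(F_k)\le\sqrt{3(M+2)2^{-m}}. \tag{9}$$

Let $P^k$ be the law obtained when the loss ignores hits of cells beyond $k$. Under $P^k$, the transcript is independent of the bits $s_t$ with $t>k/2$, and of $\mathbf q=(q_j)_{j>k}$. Labels of cells beyond $k+2m$ consist only of such bits. Thus
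$$P^k(F_k)\le(M+2)2^{-m}.$$

Condition on $s$ and $q_0,\dots,q_k$, and stop the transcript after episode $\min\{M+2,t_k+N-1\}$. The event $F_k$ is determined by then. For fixed $\mathbf q$, let $\Lambda_{\mathbf q}$ be the likelihood ratio of the stopped transcript under $P$ relative to $P^k$. It is a product over episodes. Only hits of cells beyond $k$ contribute, and there are at most $N$ of them. Averaging over $\mathbf q$ gives the likelihood ratio $\Lambda=\mathbb E_{\mathbf q}\Lambda_{\mathbf q}$. By Cauchy–Schwarz, (9) follows from $\mathbb E_{P^k}\Lambda^2\le3$.

*Family I.* By Lemma 6, each contributing factor has conditional second moment at most $1+\tau A^2$. So $\mathbb E_{P^k}\Lambda^2\le(1+\tau A^2)^N\le e$.

*Family II.* Put $\kappa=\tau A^2/\rho^4$, and consider an episode that hits a cell $j>k$. Under $P^k$, the conditional law of $D$ depends only on $y_0$, which is chosen before $\omega$ is drawn. The masses of $D$ are affine in $\phi_\pm$, so the factor has the form
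$$1+y\,\omega_{q_j}\,\psi(y_0,D).$$
Given everything that precedes $D$, the variable $\psi$ has mean zero. Its second moment depends only on $y_0$ and is at most $\kappa$, by Lemma 6.

Multiply the factors for two choices $\mathbf q,\mathbf q'$ and use $y^2=1$. Given the past and the first action, the product has expectation $1$ if $q_j\ne q'_j$, and at most $1+\kappa$ otherwise. Independent copies $\mathbf q,\mathbf q'$ agree in some cell with probability at most $n/|\mathcal Q|$. Therefore
$$\mathbb E_{P^k}\Lambda^2=\mathbb E_{\mathbf q,\mathbf q'}\mathbb E_{P^k}[\Lambda_{\mathbf q}\Lambda_{\mathbf q'}]\le1+\frac n{|\mathcal Q|}e^{\kappa N}\le1+e^{d/5-d/3+d/8}\le2 .$$
This proves (9).

**Step 5 (Conclusion).** Apply (9) for $k=0,2m,\dots,2m(I-1)$. Since $I\le1/\delta$, the choice of $m$ makes the union of these events have probability at most $1/4$.

Suppose the learner succeeds outside this union. Since $n>2mI$, we have $t_{2mI}\le M+2$. The sequence $t_k$ is nondecreasing, so
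$$M+2\ge t_{2mI}\ge t_0+IN\ge1+IN .$$
A learner with $M<IN-1$ therefore succeeds with probability at most $1/4$ on average, and hence on some member of the family. Finally,
$$IN-1\ge\frac{c\,r}{\tau\delta^3m^2}\ \text{ in Family I},\qquad IN-1\ge\frac{c\,d\,r^5}{\tau\delta^3m^2}\ \text{ in Family II}.$$
Since $m=O(\mathcal L)$, choosing the family with the larger bound proves Theorem 3. ∎

### B.3 A Problem without a Local Saddle Point

Let $\Theta=[-\frac14,\frac14]$ and $\beta=5/6$. The action is a pair of independent signs $(y_0,y)$ with means $-\theta-\theta^2$ and $\theta$. Apply Lemma 6 with $\phi_0=y_0$ and $\phi_\pm=y$. Then
$$V(\theta)=\text{const}-(\theta+\theta^2)/48,\qquad R(\theta)=\beta+\theta/48 .$$
For every $\theta$, the minimizers of $H(\theta,\cdot)$ form the interval $[\frac13,\frac23]$. The optimum of (2) is $\theta=0$.

Suppose $(\theta^*,\nu^*,\lambda^*)$ is a local saddle point in the sense of [2], with $\lambda^*<\lambda_{\max}$. Maximality in $\lambda$ gives $H(\theta^*,\nu^*)\le\beta$, so $\theta^*\le0$. Since $V$ is strictly decreasing, minimality in $\theta$ excludes $\lambda^*=0$.

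Hence $H(\theta^*,\nu^*)=\beta$, and by convexity $\nu^*$ minimizes $H(\theta^*,\cdot)$. This forces $\theta^*=0$. But $L(\cdot,\nu^*,\lambda^*)$ is strictly concave, so it has no interior local minimum, a contradiction.
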